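\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\hs}{\mathcal H}
\newcommand{\di}{\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{The Sample Size Required for Reweighting toward an Estimated Target:\\ A Sharp Threshold and the Optimal Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
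\maketitle

\begin{abstract}
Risk bounds for importance-weighted domain adaptation usually charge the error of the estimated likelihood ratio as a bias. They become vacuous once the dimension $d$ is comparable to the number $m$ of unlabeled target observations. We show that this error can be paid for in source sample size instead, and we determine the price. We consider a log-linear shift of a source law satisfying log-Sobolev inequalities, arbitrary labels, and loss classes of VC-type index $V$. The number $n$ of source observations needed for consistent reweighting has a sharp threshold at
\[
\log(n/V)=\KL(P_T^X\Vert P_S^X)+\frac{d}{2m}.
\]
Above the threshold, maximum-likelihood weights succeed even when the fitted ratio is inconsistent. Below it, every nonnegative weighting computed from the covariates fails. For bounded shifts in a random direction we also find the exact limiting error of the best weighting below the threshold. It is attained by the Kullback--Leibler bridge with source radius $(1-o(1))\log(n/V)$, that is, by raising the fitted ratio to the power $\sqrt{2m\log(n/V)/d}$. The same limits are attainable without knowing the source law if the shift is bounded and $d\le n^{1-\delta}$. The main tool is an information inequality by which averaging an exponential tilt over its estimation noise divides its divergence from the truth by a factor of order $m$.
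\end{abstract}

\noindent\textbf{Keywords:} unsupervised domain adaptation, importance weighting, tempering, density ratio estimation, log-Sobolev inequality, sharp threshold, covariate shift

\section{Introduction}

A predictor trained on one population is often used on another, for which only unlabeled covariates are available. The standard remedy is to estimate the likelihood ratio of the two covariate laws and to reweight the labeled sample. In high dimension the estimate is poor and the weights degenerate. It is then customary to flatten them by an exponent $\alpha\in[0,1]$ \citep{Shimodaira2000}.

\citet{KV2026} derive this flattening from an ambiguity set with two anchors. Two Kullback--Leibler (KL) balls, centered at the source and at a target reference, produce the weights $\varrho^\alpha$, which they call the KL/KL bridge. Replacing one or both balls by squared Hellinger (HD) balls produces the KL/HD and HD/HD bridges. Their risk bound for each bridge contains the uniform error of the estimated ratio, and the radii are inputs to their method. This leaves three questions open. Must the ratio be estimated well? How much data does reweighting need? When there is less data than that, which weights are best?

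We answer these questions for log-linear shifts. Let $n$ be the number of labeled source observations, $m$ the number of target covariates, $d$ the dimension and $V$ the complexity of the loss class.

First, the ratio need not be estimated well. The fitted target lies at KL divergence about $d/(2m)$ from the true one, which suggests a risk error of order $\sqrt{d/m}$. Theorem~\ref{thm:uniform} shows that along the KL/KL bridge the error is at most of order $\sqrt{V/m}+\sqrt d/m+Vd/m^2$. For a bounded shift, weighted risk minimization therefore keeps the rate $\sqrt{V/n}+\sqrt{V/m}$ when $d$ is any fixed multiple of $m$. The interior HD/HD and KL/HD bridges lack this stability (Proposition~\ref{prop:geometry}).

Second, the estimation error reappears as additional shift. \citet{CD2018} showed that importance sampling toward a known target needs about $\exp\{\KL(P_T^X\Vert P_S^X)\}$ observations. Theorem~\ref{thm:threshold} shows that for a target seen only through a sample, the requirement is
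\begin{equation}\label{eq:headline}
n\approx V\exp\Big\{\KL(P_T^X\Vert P_S^X)+\frac d{2m}\Big\}.
\end{equation}
The constants in the exponent are sharp and do not depend on the source law. The lower bound holds near every target and for all nonnegative weights computed from the covariates, including clipped, balancing and matching weights. For a bounded shift, the critical number of target observations is $d/\{2\log(n/V)\}$.

Third, below the threshold the KL/KL bridge is exactly optimal for a bounded shift in a random direction. One should move along the estimated bridge until its divergence from the source is $(1-o(1))\log(n/V)$. Theorem~\ref{thm:tempering} computes the resulting error and shows that no weighting does better. For a Gaussian source this error is the minimax value over weightings.

These results concern weights that do not use the labels, the loss-agnostic case in the terminology of \citet{KV2026}. Sections~\ref{sec:bridges}--\ref{sec:threshold} treat the source covariate law as known, which strengthens the lower bounds. Section~\ref{sec:unknown} attains the same limits from the two samples alone, for bounded shifts and $d\le n^{1-\delta}$.

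\subsection{Example: a Gaussian mean shift}\label{sec:example}

Let the source and target covariate laws be $N(0,I_d)$ and $N(\beta,I_d)$. The fitted target is $N(\hat\beta,I_d)$, where $\hat\beta=\beta+z$ and $z\sim N(0,I_d/m)$. Since $|z|^2\approx d/m$, the fitted and true targets become mutually singular as $d/m\to\infty$.

The error $z$, however, points in a random direction, whereas the loss is fixed before the sample is drawn. The estimated bridge $N(\alpha\hat\beta,I_d)$ averages over $z$ to $N(\alpha\beta,(1+\alpha^2/m)I_d)$. This law is within $O(\sqrt d/m)$ of $N(\alpha\beta,I_d)$ in total variation.

What $z$ does change is the distance to the source. The estimated bridge has KL divergence $\alpha^2|\hat\beta|^2/2\approx\alpha^2\{|\beta|^2/2+d/(2m)\}$ from it. Comparing this with $\log n$ suggests both \eqref{eq:headline} and the tempering exponent. It remains to prove the same without an explicit Gaussian average, uniformly over a loss class, and to rule out every better weighting.

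\subsection{Setup and assumptions}

We observe independent samples $Z_i=(X_i,Y_i)$, $i\le n$, from $P_S$ and $X_j^T$, $j\le m$, from $P_T^X$. The covariates lie in $\R^d$ and may be a fixed representation of a raw input, which is then included in $Y$. Nothing is assumed about $P_S^{Y\mid X}$. Write $P=P_S^X$ and
\[
\Lambda(\theta)=\log\int e^{\theta^\top x}\,\di P,\qquad
\di P_\theta=e^{\theta^\top x-\Lambda(\theta)}\,\di P,\qquad
D(\theta)=\KL(P_\theta\Vert P).
\]
The mean and covariance of $P_\theta$ are $\mu_\theta=\nabla\Lambda(\theta)$ and $\Sigma_\theta=\nabla^2\Lambda(\theta)$. We also write $P_\theta$ for the completed law $P_\theta\otimes P_S^{Y\mid X}$; completion does not change divergences. A hypothesis $h\in\hs$ has loss $L_h(x,y)$ and risk $R_\theta(h)=\int L_h\,\di P_\theta$.

A law satisfies the log-Sobolev inequality $\LSI(\sigma^2)$ if $\E[f^2\log f^2]\le2\sigma^2\E|\nabla f|^2$ for all locally Lipschitz $f$ with $\E f^2=1$.

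\begin{assumption}[Loss class]\label{ass:loss}
The class $\{L_h:h\in\hs\}$ is pointwise measurable and takes values in $[0,1]$. For some $V\ge1$, its $L_2(\nu)$ covering number at radius $\epsilon\in(0,1]$ is at most $(e/\epsilon)^V$ for every probability law $\nu$.
\end{assumption}

\begin{assumption}[Log-linear shift]\label{ass:shift}
$P_T^X=P_\beta$ for an unknown $\beta\in\R^d$.
\end{assumption}

\begin{assumption}[Regular source law]\label{ass:source}
$P$ has a Lebesgue density and $\Lambda$ is finite. For some $K\ge1$ and every $\theta$, the law $P_\theta$ satisfies $\LSI(K)$ and $\Sigma_\theta\succeq K^{-1}I$.
\end{assumption}

The three assumptions are in force throughout. Assumption~\ref{ass:shift} says that a logistic model for the domain label is correct \citep{Qin1998}; the ratio is unbounded when $\beta\ne0$. Assumption~\ref{ass:source} holds for densities $e^{-U}$ with $K^{-1}I\preceq\nabla^2U\preceq KI$, by the Bakry--\'Emery and Cram\'er--Rao inequalities. Multiplying the density by a factor bounded above and below changes $K$ only by a constant, and products of any number of independent blocks keep the same $K$. The assumption also covers Gaussian location mixtures with centers in a bounded ball \citep{CCN2021}. Thus the source may be dependent, skewed and multimodal.

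A \emph{weighting rule} $\pi$ maps the two covariate samples to a probability vector $(\pi_1,\dots,\pi_n)$. It may be randomized and may depend on $P$ and $V$. Its error is
\[
\Err(\pi,\beta)=\sup\;\E\sup_{h\in\hs}\Big|\sum_{i=1}^n\pi_iL_h(Z_i)-R_\beta(h)\Big|,
\]
where the outer supremum is over conditional laws and loss classes satisfying Assumption~\ref{ass:loss}. Let $R_T$ be the true target risk and let $\delta_T^\circ=\KL(P_T\Vert P_\beta\otimes P_S^{Y\mid X})$ measure conditional shift. By Pinsker's inequality, a minimizer $\hat h$ of the weighted risk satisfies
\begin{equation}\label{eq:excess}
\E R_T(\hat h)-\inf_{h}R_T(h)\le2\Err(\pi,\beta)+\sqrt{2\delta_T^\circ}.
\end{equation}

We put
\[
t=\frac dm,\qquad \Gamma=D(\beta)+\frac t2,\qquad \lambda=\log\frac nV .
\]
Constants $c,C$ depend only on $K$ unless stated otherwise. We write $W=O_{L_q}(a)$ if $(\E|W|^q)^{1/q}\le Ca$, and $\Phi$ is the standard normal distribution function.

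\section{Related Literature}

The closest result is that of \citet{CD2018}, whose target is known. Their truncation argument is the basis of Lemma~\ref{lem:sampling}. To our knowledge, the term $d/(2m)$ in \eqref{eq:headline}, its necessity for every weighting, and the exact optimality of tempering have not appeared before.

Analyses of estimated weights in domain adaptation propagate a norm of the ratio error into the risk \citep{Cortes2008,KV2026,Liu2026,Jiao2026}. Doubly robust methods weaken this dependence by also fitting a regression \citep{Kato2023,LeeMa2025}. Their guarantees require one of the two fits to be consistent, and ours require neither.

Without an outcome model, \citet{Su2023} obtain root-$N$ inference from logistic weights when the total sample size $N$ exceeds $d^2$, or $d^{3/2}$ after debiasing, up to logarithms. Likelihood expansions in exponential families \citep{Portnoy1988} and higher-order debiasing of smooth functionals \citep{KL2023,CK2026} likewise concern a dimension smaller than the sample size. \citet{CW2023} treat proportional dimension for Gaussian covariates and a linear outcome model. These works address inference on parameters and functionals under different design assumptions. Our threshold lies at $d\gg m$, and the labels are arbitrary.

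Several ingredients have precedents. The average in Section~\ref{sec:example} is classical, and the scale $m\asymp\sqrt d$ is familiar from sample amplification \citep{Axelrod2020,Axelrod2024}. Representing a law as an average of random tilts underlies stochastic localization \citep{Eldan2013}, where third-moment bounds like Lemma~\ref{lem:regular}(iii) are standard. We control selected functions by mutual information, as do \citet{RussoZou2016}, and chain such bounds, as do \citet{Asadi2018}. The test function in our lower bound resembles the tracing statistic of \citet{Dwork2015}.

\section{Estimated Kullback--Leibler bridges}\label{sec:bridges}

Let $\bar X$ be the target sample mean, and define the maximum-likelihood estimator $\hat\beta$ by $\mu_{\hat\beta}=\bar X$. The KL/KL bridge between $P$ and $P_{\hat\beta}$ has density proportional to $(\di P_{\hat\beta}/\di P)^\alpha$ under $P$, so it equals $P_{\alpha\hat\beta}$. We show that it is close to $P_{\alpha\beta}$ on average, and then compute its divergence from the source.

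\subsection{Regularity of the tilted family}

We use the following standard facts \citep[Chapter~5]{BGL2014}. The inequality $\LSI(\sigma^2)$ implies the Poincar\'e inequality $\Var f\le\sigma^2\E|\nabla f|^2$. It also implies $\E e^{u(f-\E f)}\le e^{\sigma^2u^2/2}$ for $1$-Lipschitz $f$. It is preserved by products, and an $A$-Lipschitz image satisfies $\LSI(A^2\sigma^2)$. Hence $z=\bar X-\mu_\beta$ is centered and
\begin{equation}\label{eq:z}
z\text{ satisfies }\LSI(K/m),\qquad \E|z|^2\le Kt,\qquad \Pr(|z|>\sqrt{Kt}+1)\le K/m.
\end{equation}
We also use the entropy inequality $\int f\,\di\nu\le\KL(\nu\Vert\nu')+\log\int e^f\,\di\nu'$. For linear $f$ it gives
\begin{equation}\label{eq:mean}
\int e^{v^\top x}\,\di\nu'\le e^{b|v|+\sigma^2|v|^2/2}\ \text{ for all }v
\quad\Longrightarrow\quad
\Big|\int x\,\di\nu\Big|\le b+\sigma\sqrt{2\KL(\nu\Vert\nu')}.
\end{equation}

\begin{lemma}[Regularity of the tilts]\label{lem:regular}
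For all $\theta,\theta'\in\R^d$:
\begin{enumerate}
\item[(i)] $K^{-1}I\preceq\Sigma_\theta\preceq KI$, and $\theta\mapsto\mu_\theta$ has a $K$-Lipschitz inverse $\vartheta\colon\R^d\to\R^d$;
\item[(ii)] $\frac1{2K}|\theta-\theta'|^2\le\KL(P_\theta\Vert P_{\theta'})\le\frac K2|\theta-\theta'|^2$ and $\int(\di P_\theta/\di P_{\theta'})^2\,\di P_{\theta'}\le e^{K|\theta-\theta'|^2}$;
\item[(iii)] $\|\Sigma_\theta-\Sigma_{\theta'}\|_F\le2K^{3/2}|\theta-\theta'|$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The Poincar\'e inequality for linear functions gives $\Sigma_\theta\preceq KI$. The rest of (i) follows from strong convexity of $\Lambda$, and (ii) follows from Taylor's formula for $\Lambda$. For (iii), the derivative of $\Sigma_\theta$ in a unit direction $v$ is $B=\E[(v^\top W)WW^\top]$, where $W=X-\mu_\theta$ and $X\sim P_\theta$. By the Cauchy--Schwarz and Poincar\'e inequalities,
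\[
\|B\|_F^2=\Cov(v^\top W,W^\top BW)\le\sqrt K\,\big(4K\,\E|BW|^2\big)^{1/2}\le2K^{3/2}\|B\|_F.\qedhere
\]
\end{proof}

\subsection{Averaging over the estimation noise}

In the next lemma the squared length of the error is multiplied by its directional variance $\sigma^2$, which will be of order $1/m$. The variable $J$ will record a data-dependent choice of loss function.

\begin{lemma}[Averaging inequality]\label{lem:average}
Let $\xi$ be a random vector with $\E e^{v^\top\xi}\le e^{b|v|+\sigma^2|v|^2/2}$ for all $v$. Let $J$ be a random variable with at most $e^k$ values, arbitrarily dependent on $\xi$. For each value $j$ fix $\theta_j\in\R^d$ and $a_j\in[0,1]$, and put $\nu_j=\E[P_{\theta_j+a_j\xi}\mid J=j]$. Then
\[
\E\,\KL(\nu_J\Vert P_{\theta_J})\le Kb^2+2K\sigma^2\Big(k+\frac K2\E|\xi|^2\Big).
\]
\end{lemma}

\begin{proof}
Given $(\xi,J)$, draw $X\sim P_{\theta_J+a_J\xi}$. Then $\nu_j$ is the law of $X$ given $J=j$, and
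\[
F_j(x):=\frac{\di\nu_j}{\di P_{\theta_j}}(x)
=\E\big[e^{a_j\xi^\top x-\Lambda(\theta_j+a_j\xi)+\Lambda(\theta_j)}\,\big|\,J=j\big].
\]
The integrand is at most $e^{a_j\xi^\top(x-\mu_{\theta_j})}$ by convexity, so we may differentiate under the expectation. Bayes' formula gives
\[
\nabla\log F_j(x)=a_j\,\E[\xi\mid X=x,J=j].
\]
Apply \eqref{eq:mean} to the conditional and unconditional laws of $\xi$, square, and average. With $I$ denoting mutual information, we get
\[
\E|\nabla\log F_J(X)|^2\le2b^2+4\sigma^2I(\xi;X,J).
\]
By the chain rule and Lemma~\ref{lem:regular}(ii),
\[
I(\xi;X,J)\le k+I(\xi;X\mid J)\le k+\E\,\KL(P_{\theta_J+a_J\xi}\Vert P_{\theta_J})\le k+\tfrac K2\E|\xi|^2 .
\]
Finally, $\LSI(K)$ applied to $\sqrt{F_j}$ gives $\KL(\nu_j\Vert P_{\theta_j})\le\frac K2\int|\nabla\log F_j|^2\,\di\nu_j$.
\end{proof}

It follows that $\Lambda$ is nearly quadratic along random increments, even long ones.

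\begin{lemma}[Linearization along noise]\label{lem:linear}
Let $\Delta$ satisfy $\LSI(\sigma^2)$. Put $\tau^2=\E|\Delta|^2$ and $\varepsilon^2=|\E\Delta|^2+\sigma^2\tau^2$. For every fixed $\theta$,
\begin{align}
\mu_{\theta+\Delta}&=\mu_\theta+\Sigma_\theta\Delta+O_{L_2}(\varepsilon),\label{eq:lin1}\\
\Lambda(\theta+\Delta)&=\Lambda(\theta)+\mu_\theta^\top\Delta+\tfrac12\Delta^\top\Sigma_\theta\Delta+O_{L_1}(\varepsilon\tau),\label{eq:lin2}\\
\KL(P_{\theta+\Delta}\Vert P_\theta)&=\tfrac12\Delta^\top\Sigma_\theta\Delta+O_{L_1}(\varepsilon\tau).\label{eq:lin3}
\end{align}
\end{lemma}

\begin{proof}
The map $S(u)=\mu_{\theta+u}-\mu_\theta-\Sigma_\theta u$ has Jacobian $\Sigma_{\theta+u}-\Sigma_\theta$. Summing the Poincar\'e inequality over its coordinates and using Lemma~\ref{lem:regular}(iii) gives
\[
\E|S(\Delta)-\E S(\Delta)|^2\le\sigma^2\,\E\|\Sigma_{\theta+\Delta}-\Sigma_\theta\|_F^2\le C\sigma^2\tau^2 .
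\]
Lemma~\ref{lem:average} with constant $J$ gives $\KL(\E P_{\theta+\Delta}\Vert P_\theta)\le C\varepsilon^2$. By \eqref{eq:mean} applied to $x-\mu_\theta$, we have $|\E\mu_{\theta+\Delta}-\mu_\theta|\le C\varepsilon$. Hence $|\E S(\Delta)|\le C\varepsilon$, which proves \eqref{eq:lin1}.

The remainder in \eqref{eq:lin2} is $\int_0^1\Delta^\top S(s\Delta)\,\di s$, and \eqref{eq:lin1} applies to each $s\Delta$. Equation~\eqref{eq:lin3} follows from $\KL(P_{\theta+\Delta}\Vert P_\theta)=\Delta^\top\mu_{\theta+\Delta}-\Lambda(\theta+\Delta)+\Lambda(\theta)$.
\end{proof}

\subsection{The radius profile of the estimated bridge}

\begin{lemma}[Likelihood expansion without consistency]\label{lem:mle}
For every fixed $y\in\R^d$ and $s\in[0,1]$,
\[
\vartheta(y+sz)=\vartheta(y)+s\,\Sigma_{\vartheta(y)}^{-1}z+O_{L_2}(\sqrt d/m).
\]
In particular, $\xi=\hat\beta-\beta$ equals $\Sigma_\beta^{-1}z+O_{L_2}(\sqrt{t/m})$, and
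\begin{equation}\label{eq:xi}
\xi\text{ satisfies }\LSI(K^3/m),\qquad|\xi|\le K|z|,\qquad|\E\xi|^2\le Ct/m.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=\vartheta(y+sz)$ and $\bar\zeta=\E\zeta$. By \eqref{eq:z} and Lemma~\ref{lem:regular}(i), $\zeta$ satisfies $\LSI(K^3/m)$ and $\E|\zeta-\bar\zeta|^2\le\E|\zeta-\vartheta(y)|^2\le K^3t$.

Apply \eqref{eq:lin1} with $\theta=\bar\zeta$ and $\Delta=\zeta-\bar\zeta$, and take expectations. Since $\E\mu_\zeta=y$, we obtain $|y-\mu_{\bar\zeta}|\le C\sqrt d/m$. Therefore $|\bar\zeta-\vartheta(y)|\le C\sqrt d/m$.

Now apply \eqref{eq:lin1} with $\theta=\vartheta(y)$ and $\Delta=\zeta-\vartheta(y)$. This gives $sz=\Sigma_{\vartheta(y)}\Delta+O_{L_2}(\sqrt d/m)$, as claimed. The statements about $\xi$ are the case $y=\mu_\beta$, $s=1$.
\end{proof}

\begin{proposition}[Estimated radius profile]\label{prop:profile}
For every $\alpha\in[0,1]$, both $\KL(P_{\alpha\hat\beta}\Vert P_{\alpha\beta})$ and $D(\alpha\hat\beta)-D(\alpha\beta)$ equal
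\[
\frac{\alpha^2d}{2m}+O_{L_1}\Big(\frac{1+\Gamma}{\sqrt m}\Big).
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:linear} with $\theta=\alpha\beta$ and $\Delta=\alpha\xi$, so that $\tau\le C\sqrt t$ and $\varepsilon\le C\sqrt{t/m}$. With $A=\Sigma_\beta^{-1}\Sigma_{\alpha\beta}\Sigma_\beta^{-1}$, equation~\eqref{eq:lin3} and Lemma~\ref{lem:mle} give
\[
\KL(P_{\alpha\hat\beta}\Vert P_{\alpha\beta})=\tfrac{\alpha^2}2z^\top Az+O_{L_1}(t/\sqrt m).
\]
By Lemma~\ref{lem:regular}(iii), $\E z^\top Az=\tr(\Sigma_\beta^{-1}\Sigma_{\alpha\beta})/m=t+O(|\beta|\sqrt{t/m})$. The Poincar\'e inequality gives $\Var(z^\top Az)\le Ct/m$. Since $|\beta|^2\le2KD(\beta)$, the first claim follows. For the second, use the identity
\[
D(\alpha\hat\beta)-D(\alpha\beta)=\KL(P_{\alpha\hat\beta}\Vert P_{\alpha\beta})+\alpha\beta^\top(\mu_{\alpha\hat\beta}-\mu_{\alpha\beta}).
\]
By \eqref{eq:lin1} and Lemma~\ref{lem:mle}, the last term is $\alpha^2\beta^\top\Sigma_{\alpha\beta}\Sigma_\beta^{-1}z+O_{L_2}(|\beta|\sqrt{t/m})$. This is $O_{L_2}(|\beta|\sqrt{(1+t)/m})$.
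\end{proof}

Thus the observable divergence $D(\hat\beta)$ estimates $\Gamma$, the exponent in \eqref{eq:headline}.

\section{Risk bounds without a consistent ratio}\label{sec:risk}

Write
\[
\widehat R_\theta(h)=\frac{\sum_ie^{\theta^\top X_i}L_h(Z_i)}{\sum_ie^{\theta^\top X_i}}
\]
for the weighted empirical risk. We bound the effect of the source sample first and that of the target sample second.

\subsection{Source-sample error}

\begin{lemma}[Weighted empirical risk]\label{lem:sampling}
Let $\theta$ be fixed, $\rho>0$ and $D(\theta)\le\rho$. For every $u>0$,
\[
\E\sup_h|\widehat R_\theta(h)-R_\theta(h)|
\le\min\Big\{C\sqrt{\frac{Ve^{\rho+u}}n}+4e^{-u^2/(4K^2\rho)},\;Ce^{K^2\rho}\sqrt{\frac Vn}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $w=\di P_\theta/\di P$ and let $\mathbb P_n$ be the empirical source law. Since $0\le\widehat R_\theta\le1$,
\[
|\widehat R_\theta(h)-R_\theta(h)|\le|\mathbb P_nw-1|+|\mathbb P_n(wL_h)-R_\theta(h)|.
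\]
For a fixed function $w'\ge0$, the uniform-entropy maximal inequality \citep[Theorem~2.14.1]{VW1996} gives
\begin{equation}\label{eq:maximal}
\E\sup_h|(\mathbb P_n-P_S)(w'L_h)|\le C\|w'\|_{L_2(P)}\sqrt{V/n}.
\end{equation}
Taking $w'=w$ and using Lemma~\ref{lem:regular}(ii) proves the second bound.

For the first, take $w'=w\mathbf 1\{w\le e^{\rho+u}\}$, whose second moment is at most $e^{\rho+u}$. The discarded part contributes at most $4P_\theta(\log w>\rho+u)$. Under $P_\theta$, the variable $\log w$ has mean $D(\theta)$ and is sub-Gaussian with variance proxy $K|\theta|^2\le2K^2\rho$.
\end{proof}

\subsection{A uniform bound for the estimated bridge}

\begin{theorem}[Uniform stability of the KL/KL bridge]\label{thm:uniform}
Let $\hat\alpha$ be a function of the target sample with values in a fixed finite set $\mathcal A\subset[0,1]$. Then
\begin{equation}\label{eq:uniform}
\E\sup_h|R_{\hat\alpha\hat\beta}(h)-R_{\hat\alpha\beta}(h)|
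\le C\Big(\sqrt{\frac{V+\log|\mathcal A|}m}+\frac{\sqrt d}m+\frac{Vd}{m^2}\Big).
\end{equation}
Consequently, for every fixed $\alpha\in[0,1]$,
\begin{equation}\label{eq:finite}
\E\sup_h|\widehat R_{\alpha\hat\beta}(h)-R_{\alpha\beta}(h)|
\le C\Big(\sqrt{\frac Vm}+\frac{\sqrt d}m+\frac{Vd}{m^2}+e^{C\Gamma}\sqrt{\frac Vn}\Big).
\end{equation}
\end{theorem}

\paragraph{Idea of the proof.}
Selecting the worst function in a finite net reveals a limited amount of information about $\hat\beta$. By Lemma~\ref{lem:average}, the estimation noise still averages out after conditioning on that selection. We apply this at each level of a chain. The last net must be very fine, because the two bridges may be nearly singular.

\begin{proof}
\textbf{Step 1: the chain.}
Put $\epsilon^2=(V+\log|\mathcal A|+t)/m$. We may assume $\epsilon\le1/2$. Let $l=\lceil\log_2(1/\epsilon)\rceil$, let $\delta_i=2^{-i}$ for $0\le i\le l$, and let $\delta_{l+1}=\epsilon e^{-C_1(1+t)}$, with $C_1\ge1$ chosen in Step~3.

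For each $\alpha\in\mathcal A$ choose $[0,1]$-valued $\delta_i$-nets of the loss class in $L_2(P_{\alpha\beta})$, starting with $\{0\}$. Let $L_{h,i}$ be a nearest point to $L_h$ at level $i$. A link $g=\pm(L_{h,i}-L_{h,i-1})$ has $|g|\le1$ and $\|g\|_{L_2(P_{\alpha\beta})}\le2\delta_{i-1}$. There are at most $e^{k_i}$ pairs $(\alpha,g)$ at level $i$, where $k_i=\log(2|\mathcal A|)+2V\log(e/\delta_i)$.

\textbf{Step 2: one level.}
If $|g|\le1$ and $0<u\le1$, the entropy inequality and $e^{ug}\le1+ug+u^2g^2$ give $\int g\,\di(\nu-\nu')\le\KL(\nu\Vert\nu')/u+u\|g\|_{L_2(\nu')}^2$. Optimizing over $u$,
\begin{equation}\label{eq:bernstein}
\int g\,\di(\nu-\nu')\le2\|g\|_{L_2(\nu')}\sqrt{\KL(\nu\Vert\nu')}+2\KL(\nu\Vert\nu').
\end{equation}
Let $M_i$ be the maximum of $\int g\,\di(P_{\hat\alpha\hat\beta}-P_{\hat\alpha\beta})$ over the level-$i$ links for $\hat\alpha$. Let $J=(\hat\alpha,g_J)$ record a maximizer. Apply Lemma~\ref{lem:average} to $\xi=\hat\beta-\beta$, with $\theta_j=\alpha\beta$ and $a_j=\alpha$ for $j=(\alpha,g)$. By \eqref{eq:xi},
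\[
\E\,\KL(\nu_J\Vert P_{\theta_J})\le\kappa_i:=C(k_i+t)/m .
\]
Conditioning on $J$ gives $\E M_i=\E\int g_J\,\di(\nu_J-P_{\theta_J})$. Hence $\E M_i\le4\delta_{i-1}\sqrt{\kappa_i}+2\kappa_i$, by \eqref{eq:bernstein} and Jensen's inequality.

We have $\kappa_i\le Ci\epsilon^2$ for $i\le l$, and $\kappa_{l+1}\le C(l\epsilon^2+Vt/m)$. Since $\delta_l\le\epsilon$ and $l^2\epsilon\le C$,
\[
\sum_{i=1}^{l+1}\E M_i\le C(\epsilon+Vt/m).
\]

\textbf{Step 3: the remainder.}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:regular}(ii), the integral of $|L_h-L_{h,l+1}|$ under either bridge is at most $\delta_{l+1}e^{K|\xi|^2/2}$. For $C_1$ large this is at most $\epsilon$ on the event $\{|z|\le\sqrt{Kt}+1\}$. The complement has probability at most $K/m\le K\epsilon$. This proves \eqref{eq:uniform}.

On the same event $D(\alpha\hat\beta)\le C(1+\Gamma)$. The second bound in Lemma~\ref{lem:sampling}, applied given the target sample, now yields \eqref{eq:finite}.
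\end{proof}

If $D(\beta)$ and $d/m$ are bounded, then \eqref{eq:finite} with $\alpha=1$ and \eqref{eq:excess} bound the expected excess target risk by a constant multiple of $\sqrt{V/n}+\sqrt{V/m}$, plus the conditional-shift term.

\begin{remark}[Role of the assumptions]
The proof uses the target sample only through the centering of $z$ and \eqref{eq:z}. It therefore applies to any target covariate law satisfying $\LSI(K)$, with $\beta$ defined by matching means. Misspecification then adds $\TV(P_T^X,P_\beta)$ to the error.

Some concentration of the source is necessary. Take $P=\frac12N(0,I)+\frac12N(0,2I)$ and $\beta=0$. Then $|\hat\beta|\ge|\bar X|/2$, and $P_{\hat\beta}$ gives the wider component the probability $(1+e^{-|\hat\beta|^2/2})^{-1}$. When $d\asymp m$, the loss $\mathbf 1\{|x|^2>3d/2\}$ has a nonvanishing bias.
\end{remark}

\subsection{Comparison of the bridge geometries}

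A general bridge assigns the weight $g(\varrho)$ to the ratio $\varrho=\di P_\beta/\di P$, and its estimate uses $\hat\varrho=\di P_{\hat\beta}/\di P$. The HD/HD and KL/HD maps of \citet{KV2026} are
\[
g(u)=(1-\alpha+\alpha\sqrt u)^2,\qquad g(u)=\exp\Big\{2W_0\Big(\frac{\alpha\sqrt u}{1-\alpha}\Big)\Big\},
\]
where $W_0$ is the principal Lambert function.

\begin{proposition}[Bridge maps that tolerate estimation noise]\label{prop:geometry}
Let $P=N(0,I_d)$, $|\beta|=r>0$, $n,m\to\infty$ and $d/m\to t_0\in(0,\infty)$. Let $g$ be continuous on $(0,\infty)$ with $0<g(u)\le C(1+u)$. Suppose that, for every bounded continuous $\varphi$,
\[
\frac{\sum_ig(\hat\varrho(X_i))\,\varphi(\log\varrho(X_i))}{\sum_ig(\hat\varrho(X_i))}
\longrightarrow\frac{\E_P[g(\varrho)\varphi(\log\varrho)]}{\E_Pg(\varrho)}
\quad\text{in probability.}
\]
Then $g(u)=Au^a+Bu^{1-a}$ for some $A,B\ge0$ and $a\in[0,1]$. In particular, the convergence fails for the HD/HD and KL/HD maps at every $\alpha\in(0,1)$.
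\end{proposition}

\begin{proof}
Put $G(s)=g(e^s)$. We have $\log\hat\varrho-\log\varrho=z^\top x-\beta^\top z-|z|^2/2$, with $\beta^\top z\to0$ and $|z|^2\to t_0$ in probability. Given the target sample, $(\log\varrho,\log\hat\varrho-\log\varrho)$ is bivariate normal under $P$. Its parameters converge to those of independent $S\sim N(-r^2/2,r^2)$ and $W\sim N(-t_0/2,t_0)$.

By Chebyshev's inequality and the growth bound, the left side tends to $\E[G(S+W)\varphi(S)]/\E G(S+W)$. The hypothesis thus forces $\E G(s+W)=c_0G(s)$ for all $s$ and some $c_0>0$.

By the theorem of \citet{Deny1960}, a positive continuous solution of such a convolution equation is a mixture of the exponentials $e^{as}$ that solve it. These satisfy $e^{t_0a(a-1)/2}=c_0$, an equation whose roots sum to one. The growth bound gives $a\in[0,1]$.

A map of this form with $g(0+)>0$ is affine. The two maps above have $g(0+)>0$ and $g(u)-g(0+)\asymp\sqrt u$ as $u\downarrow0$.
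\end{proof}

\section{The sample-size threshold and the optimal bridge}\label{sec:threshold}

We now consider sequences of problems with $K$ fixed and
\begin{equation}\label{eq:regime}
\lambda=\log(n/V)\to\infty,\qquad V(m+d)/m^2\to0.
\end{equation}
The laws, the dimension and $V$ may vary along the sequence. The \emph{bridge rule} $\pi^{\mathrm{br}}$ goes as far along the estimated KL/KL path as a source ball of radius $\rho_S=\lambda-\lambda^{2/3}$ permits:
\[
\hat\alpha=\max\big\{\alpha\in\{0,\tfrac1m,\dots,1\}:D(\alpha\hat\beta)\le\rho_S\big\},
\qquad\pi_i^{\mathrm{br}}\propto\hat\varrho(X_i)^{\hat\alpha}.
\]

\begin{theorem}[Sharp threshold for reweighting]\label{thm:threshold}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$. Let $\beta$ be any sequence of parameters, and recall that $\Gamma=\KL(P_\beta\Vert P)+d/(2m)$.
\begin{enumerate}
\item[(i)] If $\log(n/V)\ge(1+\delta)\Gamma$, then $\Pr(\hat\alpha=1)\to1$ and $\Err(\pi^{\mathrm{br}},\beta)\to0$.
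\item[(ii)] If $\log(n/V)\le(1-\delta)\Gamma$, then for every $r_0>0$,
\[
\liminf\;\inf_\pi\sup_{|\beta'-\beta|\le r_0}\Err(\pi,\beta')>0,
\]
where the infimum is over all weighting rules, including those that know the center $\beta$.
\end{enumerate}
\end{theorem}

Moving $\beta$ by a bounded amount changes $\Gamma$ by $O(1+\sqrt\Gamma)$. Part (i) therefore holds uniformly over the balls in part (ii).

\begin{theorem}[Exact optimality of tempering]\label{thm:tempering}
Assume \eqref{eq:regime} and $\sqrt{2m\log(n/V)/d}\to a\in[0,1)$.
\begin{enumerate}
\item[(i)] Uniformly over bounded $|\beta|$, we have $\hat\alpha\to a$ in probability and
\[
\Err(\pi^{\mathrm{br}},\beta)\le\TV(P_{a\beta},P_\beta)+o(1).
\]
\item[(ii)] Fix $r>0$ and draw $\beta\sim N(0,r^2\Sigma_0^{-1}/d)$. Then
\[
\lim\;\inf_\pi\E_\beta\Err(\pi,\beta)=\lim\E_\beta\Err(\pi^{\mathrm{br}},\beta)=2\Phi\Big(\frac{(1-a)r}2\Big)-1 .
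\]
\item[(iii)] If $P$ is Gaussian, the same number is the limit of $\inf_\pi\sup_{D(\beta)\le r^2/2}\Err(\pi,\beta)$, and $\pi^{\mathrm{br}}$ attains it.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for all weighting rules}

We first reduce a weighting rule to the selection of one source point. Put $k=\lfloor V/5\rfloor$. Given the weights, draw an index $I$ from $\pi$. For a fixed Borel set $B$, let
\[
G=\{\pi_I\le1/(k+1),\ X_I\in B\}.
\]

\begin{lemma}[Reduction to a selected point]\label{lem:select}
For every rule $\pi$, every $\beta$ and every Borel set $A\subseteq B$,
\begin{gather}
\Err(\pi,\beta)\ge P_\beta(A)-\Pr(G,\ X_I\in A),\label{eq:select1}\\
\Pr(G,\ X_I\in A\mid X_1^T,\dots,X_m^T)\le(5n/V)\,P(A).\label{eq:select2}
\end{gather}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:select2} is at most $\sum_i\Pr(X_i\in A)/(k+1)$, and $k+1>V/5$.

For \eqref{eq:select1}, partition $\R^d$ into finitely many cells of $P_\beta$-mass at most $\eta/(k+1)$. Use the losses $\mathbf 1_{A\setminus S}$, where $S$ is a union of at most $k$ cells. For $k=0$ this is a single function. For $k\ge1$ the class has VC dimension at most $k$, so its covering numbers are at most $e(k+1)(2e/\epsilon^2)^k\le(e/\epsilon)^{4k}$ \citep{Haussler1995}. Assumption~\ref{ass:loss} therefore holds.

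At most $k$ points have weight above $1/(k+1)$, and some $S$ covers them. The corresponding loss has target risk at least $P_\beta(A)-\eta$. Its weighted risk is at most $\sum_i\pi_i\mathbf 1\{\pi_i\le1/(k+1),X_i\in A\}$. Take expectations and let $\eta\downarrow0$.
\end{proof}

\begin{proposition}[Local lower bound]\label{prop:lower}
Let $m\to\infty$ and $t\to\infty$, and fix $a\in(0,1)$ and $r>0$. Suppose that parameters $\beta_0$ and sets $B$ satisfy $P_{\beta_0}(B)\to1$ and
\begin{equation}\label{eq:budget}
(5n/V)\,P(A)\le e^{a^2t/2}P_{\beta_0}(A)\qquad\text{for all Borel }A\subseteq B.
\end{equation}
If $\beta\sim N(\beta_0,r^2\Sigma_{\beta_0}^{-1}/d)$, then
\[
\liminf\;\inf_\pi\E_\beta\Err(\pi,\beta)\ge2\Phi\{(1-a)r/2\}-1 .
\]
\end{proposition}

\paragraph{Idea of the proof.}
A rule can move the sample in the unknown direction of the shift only by favoring points that correlate with the target mean. That mean is mostly noise. By \eqref{eq:budget}, the source sample supplies at most a fraction $a$ of the correlation needed.

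\begin{proof}
Change coordinates by $x\mapsto\Sigma_{\beta_0}^{-1/2}(x-\mu_{\beta_0})$. Then $P_{\beta_0}$ becomes a centered law $Q_0$ with identity covariance. It satisfies Assumption~\ref{ass:source} with $K^2$ in place of $K$, and we rename this constant $K$. In this proof $Q_\gamma$ denotes the tilts of $Q_0$, and $\Lambda$, $\mu_\gamma$ and $\Sigma_\gamma$ refer to them. The target is $Q_\gamma$, with $\gamma\sim N(0,s^2I)$ and $s^2=r^2/d$. We apply \eqref{eq:select1} to
\[
A_\gamma=B\cap\{x:\gamma^\top x>(1+a)r^2/2\}.
\]

\textbf{Step 1: the target mass.}
We have $|\gamma|\to r$ in probability. By \eqref{eq:lin2}, $\Lambda(u\gamma)\to u^2r^2/2$ in probability for each fixed $u\in\R$. The moment generating function of $\gamma^\top X$ under $Q_{u\gamma}$ is $u'\mapsto e^{\Lambda((u+u')\gamma)-\Lambda(u\gamma)}$. Hence, weakly in probability,
\begin{equation}\label{eq:clt}
\text{the law of $\gamma^\top X$ under $Q_{u\gamma}$ converges to }N(ur^2,r^2).
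\end{equation}
Also $Q_\gamma(B^c)\le e^{K|\gamma|^2/2}Q_0(B^c)^{1/2}\to0$ in probability. Thus $Q_\gamma(A_\gamma)\to\Phi\{(1-a)r/2\}$ in probability.

\textbf{Step 2: the posterior.}
Condition on all covariates, the weights and $I$. Then $\gamma$ has density proportional to $e^{-U}$, where
\[
U(\gamma)=\frac{|\gamma|^2}{2s^2}+m\Lambda(\gamma)-m\gamma^\top\bar X .
\]
Let $\bar\gamma$ and $\bar\mu$ be the posterior means of $\gamma$ and $\mu_\gamma$. Since $\nabla U$ has posterior mean zero and $ms^2=r^2/t$,
\begin{equation}\label{eq:postmean}
\bar\gamma=\frac{r^2}t(\bar X-\bar\mu),\qquad\nabla U=\frac{\gamma-\bar\gamma}{s^2}+m(\mu_\gamma-\bar\mu).
\end{equation}
Fix a unit vector $v$ and put $W=v^\top(\gamma-\bar\gamma)/s$. Because $\nabla^2U\succeq s^{-2}I$, the posterior satisfies the Poincar\'e inequality with constant $s^2$. The posterior variance of $v^\top\mu_\gamma$ is thus at most $K^2s^2$. For bounded Lipschitz $\varphi$, integration by parts under the posterior gives
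\[
|\E[\varphi'(W)-W\varphi(W)]|=sm\,|\E[\varphi(W)\,v^\top(\mu_\gamma-\bar\mu)]|\le\|\varphi\|_\infty Kr^2/t .
\]
The solutions of Stein's equation for half-lines are Lipschitz and bounded by one \citep[Lemma~2.3]{CGS2011}. So the posterior law of $W$ is within Kolmogorov distance $Kr^2/t$ of $N(0,1)$, for every $v$ and every realization of the data.

\textbf{Step 3: the selected point.}
Write $\bar X-\bar\mu=z+q$, with $z=\bar X-\mu_\gamma$ and $q=\mu_\gamma-\bar\mu$. We have $\E|q|^2\le\E|\mu_\gamma|^2\le K^2r^2$.

Given $\gamma$, the vector $z$ is centered and satisfies \eqref{eq:z}. The mean of $|z|^2$ is then $\tr\Sigma_\gamma/m=t+O(|\gamma|\sqrt d/m)$, and its variance is at most $Ct/m$. Hence \eqref{eq:lin2} gives $\Lambda(az)=a^2t/2+o_P(t)$.

Now condition on $\gamma$ and the target sample. By \eqref{eq:select2} and \eqref{eq:budget}, the law of $X_I$ restricted to $G$ is at most $NQ_0$, where $N=e^{a^2t/2}$. Markov's inequality and sub-Gaussian concentration give
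\begin{align*}
Q_0\big\{az^\top x>\Lambda(az)+\log N+\sqrt t\big\}&\le e^{-\sqrt t}/N,\\
Q_0\big\{q^\top x>|q|\sqrt{2Kt}\big\}&\le e^{-t},\\
Q_0\big\{\big||x|-\E_{Q_0}|X|\big|>\sqrt{2Kt}\big\}&\le2e^{-t}.
\end{align*}
Each bound is $o(1/N)$. Moreover $\E_{Q_0}|X|=\sqrt d+O(1)$ by the Poincar\'e inequality, and $t=o(d)$. Outside an event of vanishing probability, we therefore have on $G$
\[
(z+q)^\top X_I\le at+o(t),\qquad s|X_I|=r+o(1).
\]
By \eqref{eq:postmean}, the first inequality says that $\bar\gamma^\top X_I\le ar^2+o(1)$.

\textbf{Step 4: conclusion.}
Write $\gamma^\top X_I=\bar\gamma^\top X_I+s|X_I|W$, with $v=X_I/|X_I|$ in Step~2. Steps~2 and~3 give, uniformly over rules,
\[
\Pr(G,\ X_I\in A_\gamma)\le1-\Phi\{(1-a)r/2\}+o(1).
\]
Average \eqref{eq:select1} over $\gamma$ and use Step~1.
\end{proof}

\subsection{Proofs of the threshold and tempering theorems}

Apply the first bound in Lemma~\ref{lem:sampling}, given the target sample, with $\rho=\rho_S$ and $u=\lambda^{2/3}/2$. Both of its terms tend to zero. Together with \eqref{eq:uniform} and \eqref{eq:regime}, this gives
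\begin{equation}\label{eq:bridge}
\Err(\pi^{\mathrm{br}},\beta)\le\E\,\TV(P_{\hat\alpha\beta},P_\beta)+o(1),
\qquad\text{uniformly in }\beta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In case (i), Proposition~\ref{prop:profile} gives $D(\hat\beta)\le\lambda/(1+\delta)+o_P(\lambda)$. Hence $\Pr(\hat\alpha=1)\to1$, and \eqref{eq:bridge} applies.

In case (ii), $\Gamma\to\infty$. Let $B=\{\log\varrho\ge D(\beta)-\Gamma^{2/3}\}$. Under $P_\beta$, the variable $\log\varrho$ has mean $D(\beta)$ and variance at most $2K^2\Gamma$, so $P_\beta(B)\to1$. On subsets of $B$ we have $(5n/V)P\le N_0P_\beta$, where eventually
\[
\log N_0=\lambda+\log5-D(\beta)+\Gamma^{2/3}\le\frac t2-\frac{\delta\Gamma}2 .
\]
Passing to subsequences, we may assume that $t$ is bounded or that $t\to\infty$.

If $t$ is bounded, then $N_0\to0$. Lemma~\ref{lem:select} with $A=B$ gives $\inf_\pi\Err(\pi,\beta)\to1$.

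If $t\to\infty$, then \eqref{eq:budget} holds with $\beta_0=\beta$ and $a^2=1-\delta/2$, because $\Gamma\ge t/2$. Apply Proposition~\ref{prop:lower} with $r=r_0/(2\sqrt K)$. Its prior gives the ball of radius $r_0$ a probability tending to one, and $\Err\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tempering}]
Here $t\to\infty$ and $\rho_S/t\to a^2/2$. For bounded $|\beta|$ and fixed $\alpha$, Proposition~\ref{prop:profile} gives $D(\alpha\hat\beta)/t\to\alpha^2/2$ in probability. The map $\alpha\mapsto D(\alpha\hat\beta)$ is nondecreasing, since its derivative is $\alpha\hat\beta^\top\Sigma_{\alpha\hat\beta}\hat\beta$. Hence $\hat\alpha\to a$. By Pinsker's inequality, $\TV(P_{\hat\alpha\beta},P_{a\beta})\le C|\hat\alpha-a||\beta|$, so \eqref{eq:bridge} proves (i).

For the lower bound in (ii), apply Proposition~\ref{prop:lower} with $\beta_0=0$, $B=\R^d$ and any $a'\in(a,1)$, and let $a'\downarrow a$. For the upper bound, use the coordinates of that proof. The density of $Q_\gamma$ exceeds that of $Q_{a\gamma}$ exactly when
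\[
\gamma^\top x>\frac{\Lambda(\gamma)-\Lambda(a\gamma)}{1-a}=\frac{(1+a)r^2}2+o_P(1).
\]
By \eqref{eq:clt}, $\TV(P_{a\beta},P_\beta)\to2\Phi\{(1-a)r/2\}-1$ in probability. Now use (i).

For Gaussian $P$ we have $D(\beta)=\beta^\top\Sigma_0\beta/2$ and $\TV(P_{a\beta},P_\beta)=2\Phi\{(1-a)\sqrt{D(\beta)/2}\}-1$. Thus (i) gives the upper bound in (iii). For $r'<r$, the prior in (ii) with radius $r'$ concentrates on $\{D(\beta)\le r^2/2\}$. Letting $r'\uparrow r$ gives the lower bound.
\end{proof}

\begin{remark}[Failure of weighted risk minimization]
Below the threshold, the selected hypothesis is also inconsistent. In both cases of the proof of Theorem~\ref{thm:threshold}(ii) there is a $p>1/2$ with the following property. Every loss in Lemma~\ref{lem:select} has target risk $p+o_P(1)$, while the smallest weighted risk has expectation at most $1-p+o(1)$. Add a hypothesis with constant loss $1/2$, which preserves Assumption~\ref{ass:loss}. By Markov's inequality, weighted risk minimization rejects it with probability at least $2p-1-o(1)$. The excess risk is then $p-1/2+o_P(1)$.
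\end{remark}

\section{Application to an unknown source law}\label{sec:unknown}

The estimator $\hat\beta$ uses $P$ through $\Lambda$. Replacing $P$ by the empirical source law gives entropy balancing \citep{Hainmueller2012}. Near the threshold, however, too few source points may carry weight to balance $d$ moments. We therefore balance toward points a short way along the segment from the source mean to the target mean, and extrapolate.

\begin{theorem}[Reweighting from the two samples alone]\label{thm:unknown}
Assume \eqref{eq:regime}. Fix $r,\eta>0$, $\delta\in(0,1)$ and $\alpha\in(0,1]$, and suppose that
\[
|\beta|\le r,\qquad d\le n^{1-\delta},\qquad\frac{\alpha^2d}{2m}\le(1-\delta)\log\frac nV .
\]
There is a weighting rule $\pi$, depending only on the two covariate samples and on $(K,r,\eta,\delta,\alpha)$, such that
\[
\limsup\;\E\sup_h\Big|\sum_i\pi_iL_h(Z_i)-R_{\alpha\beta}(h)\Big|\le\eta .
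\]
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Above the threshold one takes $\alpha=1$. Below it one takes $\alpha$ just under the number $a$ of Theorem~\ref{thm:tempering}, or uniform weights if $a=0$. In this range of $d$ and $\beta$, ignorance of the source law changes neither the threshold nor the optimal limiting error.

\section{Discussion}

For exponential weights, the error of the fitted ratio has little effect on the weighted risks of a fixed loss class. Its main effect is to increase the divergence that the source sample must span, by $d/(2m)$. No nonnegative weighting of the covariates avoids this cost.

This gives the source anchor a statistical meaning. \citet{KV2026} show that a source radius large enough to contain the target admits the entire population path. The radius $\log(n/V)$ measures something else, namely how far the source sample can be reweighted. It truncates the estimated path at the optimal point. The constraint can be active even when the two domains overlap well, because the estimated path is longer than the true one.

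The results have limits. The upper bounds rest on a log-linear model and on Assumption~\ref{ass:source}, which excludes discrete and compactly supported covariates. The lower bounds extend to any larger shift model, but not to signed weights or to methods that fit the labels, such as that of \citet{Kim2022}. Theorem~\ref{thm:tempering} shows that the KL/KL bridge is optimal for a random shift direction. It does not show that this bridge is the only optimal rule, and a shift known to be sparse may be easier. Finally, we have not determined the threshold when the source law is unknown and $d$ is comparable to $n$.

\appendix
\section{Proof for an unknown source law}\label{app:unknown}

\paragraph{Idea of the proof.}
By Lemma~\ref{lem:mle}, the balancing solution along the segment is an analytic signal plus a noise term that is linear in the position. An extrapolation that is exact on linear functions recovers the signal without amplifying the noise.

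\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Constants may now depend on $(K,r,\delta,\alpha)$. Note that $t\le C\lambda\le C\log n$. For $s\in[0,1]$ put
\[
y_s=(1-s)\mu_0+s\bar X,\qquad\theta_s=\vartheta(y_s),\qquad b_s=\vartheta\{(1-s)\mu_0+s\mu_\beta\}.
\]
Then $\theta_1=\hat\beta$, $b_1=\beta$ and $|b_s|\le K^2r$. Lemma~\ref{lem:regular}(iii) gives $\E|(\Sigma_{b_s}^{-1}-\Sigma_0^{-1})z|^2\le C/m$. Since $d/m^2\to0$, Lemma~\ref{lem:mle} yields, in Euclidean norm,
\begin{equation}\label{eq:path}
\theta_s=b_s+s\,\Sigma_0^{-1}z+o_P(1).
\end{equation}

\textbf{Step 1: balancing near the source.}
Let $\mathbb P'$ be the empirical law of the first half of the source covariates. Put $\tilde y_s=(1-s)\mathbb P'x+s\bar X$. Let $\tilde\theta_s$ minimize $\mathbb P'e^{\theta^\top(x-\tilde y_s)}$ over $\theta$, with value zero if there is no minimizer. We show that $\tilde\theta_s=\theta_s+o_P(1)$ for each $s\le s_0$, where $s_0>0$ is a small constant.

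Condition on a target sample with $|z|\le\sqrt{Kt}+1$, and put $w=\di P_{\theta_s}/\di P$. Then $|\theta_s|^2\le Cs_0^2\log n$. For small $s_0$, Taylor's formula gives $\E_Pw^4\le e^{6K|\theta_s|^2}\le n^\delta$. Also $\E_P|X-y_s|^4\le Cd^2$ and $\E_P[w(X-y_s)]=0$. Hence
\[
\E|\mathbb P'\{w(x-y_s)\}|^2\le Cn^{\delta/2}d/n\to0 .
\]
Likewise $\mathbb P'w\to1$ and $|\tilde y_s-y_s|\to0$ in probability. Thus $g=\mathbb P'\{w(x-\tilde y_s)\}$ is $o_P(1)$.

For a unit vector $v$ and $y\in\R$, the variable $v^\top X-y$ has second moment at least $1/K$ under $P_{\theta_s}$. Its fourth moment is at most $C$ times the square of its second moment. The Paley--Zygmund inequality gives $P_{\theta_s}(|v^\top X-y|\ge c)\ge2c$ for some $c\in(0,1)$. These sets have VC dimension $O(d)$. By \eqref{eq:maximal}, with probability tending to one,
\[
\mathbb P'\big(w\mathbf 1\{|v^\top x-y|\ge c\}\big)\ge c\qquad\text{for all }v,y .
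\]
Up to a positive factor, the objective at $\theta_s+\zeta$ is $F(\zeta)=\mathbb P'\{we^{\zeta^\top(x-\tilde y_s)}\}$. Since $e^u-1-u\ge\min(u^2,1)/3$,
\[
F(\zeta)-F(0)\ge-|g||\zeta|+c^3|\zeta|^2/3\qquad\text{for }|\zeta|\le1 .
\]
By convexity a minimizer exists with probability tending to one, and every minimizer is $o_P(1)$.

\textbf{Step 2: analyticity of the signal.}
For real $\theta$ and complex $\zeta$, let $M(\zeta)=\E_{P_\theta}e^{\zeta^\top(X-\mu_\theta)}$. Sub-Gaussianity gives $|M(\zeta)-1|\le1/2$ for $|\zeta|\le c$. There $\log M$ is holomorphic and bounded. Cauchy's estimates give $\|\nabla^2\log M(\zeta)-\Sigma_\theta\|\le C|\zeta|$ in operator norm on a smaller ball. Therefore
\[
\zeta\mapsto\zeta-\Sigma_\theta^{-1}\{\nabla\log M(\zeta)-u\}
\]
is a contraction of a fixed small ball for all complex $u$ with $|u|\le c'$. Its fixed point is holomorphic in $u$ and equals $\vartheta(\mu_\theta+u)-\theta$ for real $u$.

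Since $|\mu_\beta-\mu_0|\le Kr$, the map $s\mapsto b_s$ extends holomorphically to discs of a fixed radius around the points of $[0,1]$. The extensions agree on overlaps by the identity theorem. On the union $\Omega$ of these discs, $|b_s|\le C$.

\textbf{Step 3: extrapolation.}
Let $H$ be the real Banach space of bounded holomorphic functions on $\Omega$ that are real on $[0,1]$, and fix a small $\eta'>0$. There is a finite set $S\subset(0,s_0]$ such that $|f(1)|\le\eta'\|f\|$ whenever $f\in H$ vanishes on $S$. Otherwise Montel's theorem would give a nonzero element of $H$ that vanishes on $(0,s_0]$. By the Hahn--Banach theorem there are real numbers $c_s$ with
\[
\Big|f(1)-\sum_{s\in S}c_sf(s)\Big|\le\eta'\|f\|\qquad\text{for all }f\in H .
\]
Apply this to $f(s)=s$ and to $f(s)=v^\top b_s$ for unit $v$. After rescaling the coefficients, $\sum_sc_ss=1$ and $|\sum_sc_sb_s-\beta|\le C\eta'$. The set $S$ and the coefficients depend only on the constants and on $\eta'$.

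Put $\tilde\beta=\sum_sc_s\tilde\theta_s$. By Step~1 and \eqref{eq:path},
\[
|\tilde\beta-\hat\beta|\le C\eta'+o_P(1).
\]

\textbf{Step 4: the weights.}
Give weight zero to the first half of the source sample, and weights proportional to $e^{\alpha\tilde\beta^\top X_i}$ to the second half. Since $\nabla D(\theta)=\Sigma_\theta\theta$, Proposition~\ref{prop:profile} gives
\[
D(\alpha\tilde\beta)\le D(\alpha\hat\beta)+O_P(1+\sqrt t)\le(1-\delta)\lambda+o_P(\lambda).
\]
Apply Lemma~\ref{lem:sampling} given $\tilde\beta$, with $\rho=(1-\delta/2)\lambda$ and $u=\delta\lambda/4$. The weighted risks are then uniformly within $o_P(1)$ of $R_{\alpha\tilde\beta}$. Pinsker's inequality gives $\sup_h|R_{\alpha\tilde\beta}(h)-R_{\alpha\hat\beta}(h)|\le C\eta'+o_P(1)$. By \eqref{eq:uniform}, $\sup_h|R_{\alpha\hat\beta}(h)-R_{\alpha\beta}(h)|=o_P(1)$. All risks are bounded, so a sufficiently small $\eta'$ completes the proof.
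\end{proof}

\end{document}
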